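\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{Which coherent systems preserve ageing when their independent
heterogeneous components follow the proportional odds model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

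\begin{document}
\maketitle

\begin{abstract}
We study coherent systems of independent heterogeneous components that follow
the proportional odds model with a smooth positive baseline density. A system
preserves the increasing failure rate property, for all baselines and all
parameters, if and only if its minimal path sets are the bases of a matroid.
This class contains every network that is required to stay connected. A system
preserves decreasing reversed hazard rates if and only if its minimal cut sets
are the bases of a matroid, and it preserves log-concave densities if and only
if it is a $k$-out-of-$n$ system. The same three classes are exactly those for
which raising all the survival odds by a common factor always increases the
system lifetime in the hazard rate, the reversed hazard rate and the likelihood
ratio order, respectively. The first two classes are also characterized by
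relative ageing.
\end{abstract}

\section{Introduction}

Whether a system wears out when its components do is one of the oldest questions
of reliability theory. \citet{ep} proved that a $k$-out-of-$n$ system of
independent and identically distributed components inherits the increasing
failure rate (IFR) property. They also showed that heterogeneity destroys this
result: two exponential components with different rates, placed in parallel, do
not form an IFR system. For general systems one therefore settles for a weaker
property, the increasing failure rate average of \citet{bem}. For identically
distributed components, criteria for the preservation of IFR and of related
properties were given by \citet{sam}, \citet{frr} and \citet{iab}, among others.
\citet{nav} gave analytic conditions that also allow heterogeneous components.
However, a condition that ignores how the component distributions are related to
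each other cannot cover even the parallel pair.

A standard way of relating the components is the proportional odds (PO) model of
\citet{benn}; see also \citet{mo} and \citet{kg}. Given a baseline distribution
function $F$, with $\bar F=1-F$, the survival odds of the $i$th component are
$\lambda_i$ times those of the baseline. Equivalently, its survival function is
\begin{equation}\label{po}
\bar F_i(t)=\frac{\lambda_i\bar F(t)}{1-(1-\lambda_i)\bar F(t)},\qquad \lambda_i>0 .
\end{equation}
\citet{khn} compared series systems, and parallel systems, of such components in
the usual stochastic, hazard rate, reversed hazard rate, likelihood ratio and
relative ageing orders. They proposed $k$-out-of-$n$ systems as the next case,
and named the lack of explicit formulas as the obstacle. Recent comparisons of
heterogeneous systems, which allow dependence, can be found in \citet{aho} and
\citet{tor}.

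Here we consider all coherent systems at once, and ask which structures behave
well for every parameter vector $\bl=(\lambda_1,\dots,\lambda_n)$. The components
are independent and the baseline density is smooth and positive. Let $T_{\bl}$ be
the system lifetime. Theorems \ref{thhr}, \ref{thrh} and \ref{thlr} state that
the three entries in each row of the following table are equivalent.
\begin{center}
\begin{tabular}{p{5.2cm}p{4.3cm}p{5cm}}
\hline
Structure & Property preserved for all $F$ and $\bl$ &
Order in which $T_{\bl}\le T_{c\bl}$ for all $\bl$ and all $c\ge1$\\
\hline
minimal path sets are the bases of a matroid & increasing failure rate & hazard rate\\[2pt]
minimal cut sets are the bases of a matroid & decreasing reversed hazard rate & reversed hazard rate\\[2pt]
$k$-out-of-$n$ for some $k$ & log-concave density & likelihood ratio\\
\hline
\end{tabular}
\end{center}
The systems of the first row are also exactly those that always age faster than
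their weakest component. In particular, if the links of a network are independent,
IFR and follow the PO model, then the time until the network becomes disconnected
is IFR, whatever the graph and however unequal the links.

The first row rests on Theorem \ref{thmain}, a lower bound for the derivative of
the system hazard rate that does not assume the PO model. It yields a sufficient
condition for the preservation of IFR that involves only two components at a time.
No explicit formula for the system is needed. We use instead a discrete Bochner
identity for birth-and-death dynamics, together with the duality argument familiar
from proofs of the variance inequality of \citet{bl}. These tools are known. The
identity goes back to \citet{bcdp} and \citet{kko}. The method was recently applied
to ultra-log-concave measures by \citet{cw}, and to correlations in matroids by
\citet{ll}. The matroid description of network reliability is classical
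\citep{col}, and log-concavity of the coefficients of reliability polynomials
follows from \citet{huh} and \citet{bh}. Our contributions are the hazard rate
inequality for heterogeneous components and the classification above.

Throughout, increasing and decreasing are meant in the weak sense. We write
$[n]=\{1,\dots,n\}$, $I+i=I\cup\{i\}$ and $I-i=I\setminus\{i\}$.

\section{Definitions and preliminaries}

The component lifetimes $X_1,\dots,X_n$ are always independent. They, and every
baseline or reference lifetime, take values in a common open interval $J$ and have
positive, twice continuously differentiable densities there. The main case is
$J=(0,\infty)$, but it is convenient to allow any $J$. The distribution function,
survival function and density of $X$ are $F_X$, $\bar F_X$ and $f_X$. Its hazard
rate is $r_X=f_X/\bar F_X$, and its reversed hazard rate is $\tilde r_X=f_X/F_X$.
For $X=X_i$ we use the subscript $i$.

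\begin{definition}
A random variable $X$ is IFR if $\bar F_X$ is log-concave, DRHR (decreasing
reversed hazard rate) if $F_X$ is log-concave, and ILR (increasing likelihood
ratio) if $f_X$ is log-concave. Further, we write
\begin{enumerate}
\item[(i)] $X\le_{hr}Y$ if $r_X\ge r_Y$; $X\le_{rhr}Y$ if
$\tilde r_X\le\tilde r_Y$; and $X\le_{lr}Y$ if $f_Y/f_X$ is increasing \citep{ss};
\item[(ii)] $X\lesssim_{hr}Y$ if $r_X/r_Y$ is increasing \citep{sd}, and
$X\lesssim_{rhr}Y$ if $\tilde r_Y/\tilde r_X$ is increasing \citep{rgi}. In either
case $X$ is said to age faster than $Y$.
\end{enumerate}
\end{definition}
It is well known that ILR implies both IFR and DRHR, and that $\le_{lr}$ implies
both $\le_{hr}$ and $\le_{rhr}$. All five relations are unchanged if the same
smooth transformation with positive derivative is applied to $X$ and $Y$.

We describe a coherent system by the family
\[
\I=\{I\subseteq[n]:\text{the system works when exactly the components in $I$ have failed}\}.
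\]
It contains $\emptyset$ and is closed under taking subsets. The minimal path sets
are the complements of the maximal members of $\I$. The minimal cut sets are the
minimal sets outside $\I$, and every component belongs to at least one of them.
The system lifetime is $T=\max_P\min_{i\in P}X_i$, where $P$ runs over the minimal
path sets. The dual system is obtained by interchanging the minimal path sets and
the minimal cut sets.

\begin{definition}
A coherent system is a matroid system if $\I$ is the family of independent sets of
a matroid. That is, whenever $A,B\in\I$ and $|A|<|B|$, there is
$j\in B\setminus A$ with $A+j\in\I$.
\end{definition}
The complements of the bases of a matroid are the bases of another matroid
\citep{ox}. So a system is a matroid system if and only if its minimal path sets
are the bases of a matroid. The following are matroid systems:
\begin{enumerate}
\item[(i)] a $k$-out-of-$n$ system, which works while at least $k$ components work;
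\item[(ii)] a network with unreliable links that works while all its nodes are
connected (the minimal path sets are the spanning trees);
\item[(iii)] a linear storage code, in which the components are nonzero vectors
and the surviving vectors must span the space;
\item[(iv)] a series connection of disjoint matroid systems.
\end{enumerate}

Let $I\in\I$ and $i\notin I$. We call $i$ \emph{spare} at $I$ if $I+i\in\I$, and
\emph{critical} at $I$ otherwise. For $i,j$ spare at $I$, we write $i\sim j$ if
$i=j$ or $I+i+j\notin\I$. The next lemma is the standard local form of the matroid
axiom.

\begin{lem}\label{lelocal}
A coherent system is a matroid system if and only if $\sim$ is transitive at every
$I\in\I$.
\end{lem}
\pf Transitivity fails at $I$ exactly when there are distinct $i,j,l\notin I$ with
\begin{equation}\label{bad}
I+i\in\I,\qquad I+j+l\in\I,\qquad I+i+j\notin\I,\qquad I+i+l\notin\I .
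\end{equation}
This violates the matroid axiom for $A=I+i$ and $B=I+j+l$.

Conversely, suppose that (\ref{bad}) never occurs, and let $A,B\in\I$ with
$|A|<|B|$. We use induction on $|A\setminus B|$, the case $A\subseteq B$ being
clear. Take $i\in A\setminus B$ and put $I=A-i$. Two applications of the induction
hypothesis give distinct $j,l\in B\setminus I$ with $I+j+l\in\I$. Since
(\ref{bad}) is excluded, $A+j\in\I$ or $A+l\in\I$.\epf

For a matroid system, $\C(I)$ denotes the set of equivalence classes of $\sim$ at $I$.

\begin{lem}\label{leboth}
A coherent system and its dual are both matroid systems if and only if the system
is a $k$-out-of-$n$ system for some $k$.
\end{lem}
\pf The dual of a $k$-out-of-$n$ system is an $(n-k+1)$-out-of-$n$ system, which
gives one direction. For the other, the minimal cut sets are at the same time the
circuits of the matroid $\I$ and the bases of a second matroid. So they have a
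common size $m$.

Let $K$ be a minimal cut set, $i\notin K$ and $j\in K$. We claim that $K+i-j$ is a
minimal cut set. Since $i$ lies in some basis of the second matroid, $\{i\}$ can be
extended by elements of $K$ to a basis $K+i-l$, where $l\in K$. If $l=j$ we are
done. Otherwise $j$ lies in both circuits $K$ and $K+i-l$. By circuit elimination,
$K+i-j$ contains a circuit, and by its size it equals that circuit. This proves
the claim. Repeating such exchanges shows that every set of size $m$ is a minimal
cut set. So the system is an $(n-m+1)$-out-of-$n$ system.\epf

Given $y_1,\dots,y_n>0$, let $I$ be a random member of $\I$ with
\begin{equation}\label{law}
P(I=A)=\frac1Z\prod_{i\in A}y_i,\qquad Z=\sum_{A\in\I}\prod_{i\in A}y_i .
\end{equation}
If $i$ is spare at $A$, then $P(I=A+i)=y_iP(I=A)$. Hence, for any function $g$,
\begin{equation}\label{shift}
\E\sum_{i\in I}g(I-i,i)=\E\sum_{i\text{ spare at }I}y_i\,g(I,i).
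\end{equation}
Write $y(C)=\sum_{i\in C}y_i$. The following variance bound is our main tool. Its
proof includes the Bochner identity mentioned in the introduction, in the form
(\ref{boch}).

\begin{lem}\label{levar}
For a matroid system, real numbers $v_1,\dots,v_n$ and $V=\sum_{i\in I}v_i$,
\[
\Var V\le\E\sum_{C\in\C(I)}\Bigg[\sum_{i\in C}y_iv_i^2
-\frac{\big(\sum_{i\in C}y_iv_i\big)^2}{1+y(C)}\Bigg].
\]
\end{lem}
\pf In this proof, sums with no stated range run over the components that are
spare at $I$. For $\psi:\I\to\mathbb R$ and $i$ spare at $I$, let
$u_i(I)=\psi(I+i)-\psi(I)$. Define
\[
D(I)=\sum_{i\in I}u_i(I-i),\qquad U(I)=\sum_i y_iu_i(I),\qquad L\psi=D-U .
\]
By (\ref{shift}), for every function $\varphi$ on $\I$,
\begin{equation}\label{form}
\E[\varphi\,L\psi]=\E\sum_iy_i\,[\varphi(I+i)-\varphi(I)]\,u_i(I).
\end{equation}
Thus $L$ is self-adjoint. Its kernel consists of the constants, because every
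member of $\I$ can be reduced to $\emptyset$ one element at a time. So we can
choose $\psi$ with $L\psi=V-\E V$.

Let $\sum_{i\not\sim j}$ denote the sum over ordered pairs of distinct
$i,j\notin I$ with $I+i+j\in\I$. We apply (\ref{shift}) twice to $\E D^2$, using
$D(I+i)=u_i(I)+\sum_{j\in I}u_j(I+i-j)$, and once to $\E[DU]$. Expanding $U^2$ as
well, we get
\begin{align*}
\E D^2&=\E\sum_iy_iu_i(I)^2+\E\sum_{i\not\sim j}y_iy_j\,u_i(I+j)\,u_j(I+i),\\
\E[DU]&=\E\sum_{i\not\sim j}y_iy_j\,u_i(I)\,u_j(I+i)
       =\E\sum_{i\not\sim j}y_iy_j\,u_j(I)\,u_i(I+j),\\
\E U^2&=\E\sum_{i\not\sim j}y_iy_j\,u_i(I)\,u_j(I)
       +\E\sum_{C\in\C(I)}\Big(\sum_{i\in C}y_iu_i(I)\Big)^2 .
\end{align*}
The last line is where Lemma \ref{lelocal} is used. Combining the three lines gives
\begin{align}
\E(L\psi)^2={}&\E\sum_{C\in\C(I)}\Big[\sum_{i\in C}y_iu_i(I)^2
+\Big(\sum_{i\in C}y_iu_i(I)\Big)^2\Big]\notag\\
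&+\E\sum_{i\not\sim j}y_iy_j\,[u_i(I+j)-u_i(I)]\,[u_j(I+i)-u_j(I)].\label{boch}
\end{align}
In the second line both brackets equal
$\psi(I+i+j)-\psi(I+i)-\psi(I+j)+\psi(I)$, so that line is nonnegative. Since
$\Var V=2\E[V L\psi]-\E(L\psi)^2$, it follows from (\ref{form}) and (\ref{boch}) that
\[
\Var V\le\E\sum_{C\in\C(I)}\Big[2\sum_{i\in C}y_iv_iu_i-\sum_{i\in C}y_iu_i^2
-\Big(\sum_{i\in C}y_iu_i\Big)^2\Big].
\]
For any real $m$ we have $(\sum_{C}y_iu_i)^2\ge2m\sum_Cy_iu_i-m^2$ and
$2(v_i-m)u_i-u_i^2\le(v_i-m)^2$. So the term belonging to $C$ is at most
$\sum_Cy_i(v_i-m)^2+m^2$. The choice $m=\sum_Cy_iv_i/(1+y(C))$ gives the result.\epf

\section{Matroid systems with heterogeneous component lifetimes}

No model is assumed for the components in this section. For $t\in J$ put
\[
q_i=F_i(t),\qquad p_i=\bar F_i(t),\qquad y_i=\frac{q_i}{p_i},\qquad
v_i=\frac{y_i'}{y_i}=r_i+\tilde r_i ,
\]
so that $f_i=v_ip_iq_i$ and $r_i=v_iq_i$. For any coherent system,
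\begin{equation}\label{surv}
\bar F_T(t)=Z\prod_{i=1}^np_i ,
\end{equation}
and (\ref{law}) is the distribution of the set of failed components at time $t$,
given $T>t$. Under this distribution, let $\pi_i$, $a_i$ and $b_i$ be the
probabilities that component $i$ is failed, spare and critical, respectively. By
(\ref{shift}), $\pi_i=y_ia_i$, and hence $b_i=1-\pi_i/q_i$. With
$V=\sum_{i\in I}v_i$ we have $(\ln Z)'=\E V$. So (\ref{surv}) gives
\begin{equation}\label{haz}
r_T=\sum_{i=1}^nv_i(q_i-\pi_i)=\sum_{i=1}^nb_ir_i .
\end{equation}

The system hazard rate thus changes for two reasons: the components age, and their
chances of being critical change. The next theorem bounds the second effect from
below in terms of the quantities
\begin{equation}\label{delta}
\Delta_{ij}=2r_ir_j-F_jr_i^2-F_ir_j^2
=q_iq_j\,[\,v_i(v_j-r_i)+v_j(v_i-r_j)\,],
\end{equation}
each of which depends on two components only.

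\begin{thm}\label{thmain}
For a matroid system and every $t\in J$,
\[
r_T'\ge\sum_{i=1}^nb_ir_i'+\sum_{i<j}w_{ij}\Delta_{ij},\qquad\text{where}\quad
w_{ij}=\frac1{p_ip_j}\,\E\sum_{C\in\C(I):\ i,j\in C}\frac1{1+y(C)}\ \ge0 .
\]
Equality holds for the parallel system of two components, and there $w_{12}>0$.
\end{thm}
\pf Differentiating (\ref{law}) gives $\pi_i'=\Cov(\mathbf 1_{i\in I},V)$. From
$b_i=1-\pi_i/q_i$ and $q_i'=v_ip_iq_i$ we get $r_ib_i'=\pi_ip_iv_i^2-v_i\pi_i'$.
Since $\pi_ip_i=a_iq_i$, it follows from (\ref{haz}) that
\[
r_T'-\sum_ib_ir_i'=\sum_ia_iq_iv_i^2-\Var V
=\E\sum_{C\in\C(I)}\sum_{i\in C}q_iv_i^2-\Var V .
\]
By Lemma \ref{levar} and the identity $y_i-q_i=y_iq_i$, this is at least
\[
\E\sum_{C\in\C(I)}\frac1{1+y(C)}\Big[\Big(\sum_{i\in C}y_iv_i\Big)^2
-(1+y(C))\sum_{i\in C}y_iq_iv_i^2\Big].
\]
In the bracket the diagonal terms cancel, because $(1+y_i)q_i=y_i$. What remains is
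\[
\sum_{i<j,\ i,j\in C}y_iy_j\,(2v_iv_j-q_iv_i^2-q_jv_j^2)
=\sum_{i<j,\ i,j\in C}\frac{\Delta_{ij}}{p_ip_j},
\]
which proves the inequality.

For the parallel pair, the only class is $C=\{1,2\}$ at $I=\emptyset$, and
$Z=1+y(C)$. Both sides of Lemma \ref{levar} then equal
$\sum y_iv_i^2/Z-(\sum y_iv_i)^2/Z^2$, so equality holds throughout.\epf

This gives a condition for the preservation of ageing that does not depend on the
size or the shape of the matroid system.

\begin{thm}\label{thpair}
Consider a matroid system with $\Delta_{ij}\ge0$ on $J$ for all $i\neq j$.
\begin{enumerate}
\item[(i)] If every $X_i$ is IFR, then $T$ is IFR.
\item[(ii)] If $X_i\lesssim_{hr}Y$ for every $i$, then $T\lesssim_{hr}Y$.
\end{enumerate}
The condition on $\Delta_{ij}$ holds whenever
$\max_ir_i\le\min_j(r_j+\tilde r_j)$ on $J$.
\end{thm}
\pf Theorem \ref{thmain} gives $r_T'\ge\sum b_ir_i'$, which proves (i). Together
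with (\ref{haz}), it also gives
$r_T'r_Y-r_Tr_Y'\ge\sum b_i(r_i'r_Y-r_ir_Y')$, which proves (ii). The last
statement follows from (\ref{delta}).\epf

Because of the equality case in Theorem \ref{thmain}, the condition on pairs is
exact in the following sense.

\begin{coro}\label{copair}
Fix the components and $t\in J$. The inequality $r_T'(t)\ge\sum b_ir_i'(t)$ holds
for every matroid system built from a subset of the components if and only if
$\Delta_{ij}(t)\ge0$ for all $i\ne j$. In particular, for exponential components,
$r_T'(t)\ge0$ for all these systems if and only if this is so for all parallel pairs.
\end{coro}

\section{Coherent systems with component lifetimes following the PO model}

We now assume (\ref{po}). Let $X_{\rm w}$ be a component with the smallest
parameter (a weakest component), and $X_{\rm s}$ one with the largest (a strongest
component). We say that a system \emph{preserves} a property \emph{in the PO model}
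if, for every baseline and every $\bl$, the lifetime $T_{\bl}$ has the property
whenever all the components have it.

Put $z=F/\bar F$. Then $y_i=z/\lambda_i$, so all the $v_i$ equal $v=z'/z$. The
variable $\ln z(X_i)$ has the logistic distribution with location $\ln\lambda_i$,
which is ILR. Hence
\[
S_{\bl}=\ln z(T_{\bl})
\]
is the lifetime of the same system under the logistic baseline, whatever $F$ is.
Moreover, $S_{c\bl}$ has the distribution of $S_{\bl}+\ln c$. Under the logistic
baseline $y_i=e^s/\lambda_i$ and $v=1$, so (\ref{haz}) gives
\begin{equation}\label{logi}
r_{S_{\bl}}(s)=\sum_{i=1}^nq_i-\E|I|,\qquad
r_{S_{\bl}}'(s)=\sum_{i=1}^np_iq_i-\Var|I| .
\end{equation}
The following lemma passes from nonnegative lifetimes to $S_{\bl}$.

\begin{lem}\label{leexp}
Let $\bar F(t)=e^{-t}$, $t>0$. If all $\lambda_i\ge1$, then the components are ILR.
If $T_{\bl}$ is IFR (resp.\ DRHR) for all such $\bl$, then $S_{\bl}$ is IFR
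(resp.\ DRHR) for every $\bl\in(0,\infty)^n$.
\end{lem}
\pf The density $f_i(t)=\lambda_ie^t/(\lambda_i-1+e^t)^2$ is log-concave for
$\lambda_i\ge1$. Now fix any $\bl$ and let $c\to\infty$. Under the parameters
$c\bl$, the failure odds of component $i$ at time $s+\ln c$ are
$(ce^s-1)/(c\lambda_i)$, and these tend to $e^s/\lambda_i$. Thus
$P(T_{c\bl}>s+\ln c)\to P(S_{\bl}>s)$ for every $s$. Log-concavity is retained
under pointwise limits.\epf

Our first classification concerns the hazard rate.

\begin{thm}\label{thhr}
For a coherent system the following are equivalent, where in (ii) and (iii) the
baseline is arbitrary but fixed.
\begin{enumerate}
\item[(i)] The minimal path sets are the bases of a matroid.
\item[(ii)] $T_{\bl}\lesssim_{hr}X_{\rm w}$ for all $\bl$.
\item[(iii)] $T_{\bl}\le_{hr}T_{c\bl}$ for all $\bl$ and all $c\ge1$.
\item[(iv)] The system preserves IFR in the PO model.
\item[(v)] $S_{\bl}$ is IFR for all $\bl$.
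\end{enumerate}
\end{thm}
\pf Suppose that (i) holds. We have $r_i=vq_i\le v=r_j+\tilde r_j$ for all $i,j$,
so Theorem \ref{thpair} applies. Its first part gives (iv). Further,
\[
\frac{r_i}{r_{\rm w}}=\frac{\lambda_{\rm w}+z}{\lambda_i+z}
\]
is increasing, because $\lambda_i\ge\lambda_{\rm w}$. So the second part, with
$Y=X_{\rm w}$, gives (ii).

If (ii) holds, then the hazard rate of $S_{\bl}$ is a nonnegative increasing
function times the hazard rate of a logistic distribution. This gives (v).
Statement (iv) implies (v) by Lemma \ref{leexp}. Statement (iii) says that
$r_{S_{\bl}}(s)\ge r_{S_{\bl}}(s-\ln c)$ for all $s$, $\bl$ and $c\ge1$, so it is
equivalent to (v).

It remains to show that (v) implies (i). Suppose that (i) fails. By Lemma
\ref{lelocal} there are a set $I_0$ and components $i,j,l$ satisfying (\ref{bad}).
Take $\lambda_i=1$ and $\lambda_j=\lambda_l=10$. Give the parameter $\varepsilon$
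to the components in $I_0$, and $1/\varepsilon$ to all the remaining ones. At any
fixed $s$, as $\varepsilon\to0$, the former have failed and the latter work with
probability tending to one. The sets $A\subseteq\{i,j,l\}$ with $I_0\cup A\in\I$
are $\emptyset$, the three singletons and $\{j,l\}$. So the survival function of
$S_{\bl}$ converges pointwise to that of $\max\{X_i,\min\{X_j,X_l\}\}$ under the
logistic baseline.

Consider this three-component system at $e^s=100$. There
$(y_i,y_j,y_l)=(100,10,10)$, and $|I|$ takes the values $0,1,2$ with probabilities
proportional to $1,120,100$. By (\ref{logi}), the derivative of its hazard rate is
\[
\frac{100}{101^2}+\frac{20}{11^2}-\frac{12520}{221^2}<0.18-0.25<0 .
\]
The limiting survival function is therefore not log-concave. Hence $S_{\bl}$ is
not IFR when $\varepsilon$ is small.\epf

The proof shows that the system $\max\{X_1,\min\{X_2,X_3\}\}$ is the only
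structural obstruction. A system fails to preserve IFR in the PO model exactly
when it can be reduced to this one by fixing the states of some components. The PO
assumption cannot simply be dropped (Counterexample \ref{ceexp}). Nor can the
common factor in (iii) be replaced by an improvement of a single component
(Counterexample \ref{ceone}).

Reversing time gives the corresponding result for the reversed hazard rate.

\begin{thm}\label{thrh}
For a coherent system the following are equivalent, where in (ii) and (iii) the
baseline is arbitrary but fixed.
\begin{enumerate}
\item[(i)] The minimal cut sets are the bases of a matroid.
\item[(ii)] $T_{\bl}\lesssim_{rhr}X_{\rm s}$ for all $\bl$.
\item[(iii)] $T_{\bl}\le_{rhr}T_{c\bl}$ for all $\bl$ and all $c\ge1$.
\item[(iv)] The system preserves DRHR in the PO model.
\item[(v)] $S_{\bl}$ is DRHR for all $\bl$.
\end{enumerate}
\end{thm}
\pf The variable $-T_{\bl}=\min_P\max_{i\in P}(-X_i)$ is the lifetime of the dual
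system with component lifetimes $-X_i$. These follow the PO model with the
reflected baseline and the parameters $1/\lambda_i$, and $-X_{\rm s}$ is a weakest
one among them. Also, $r_{-X}(-t)=\tilde r_X(t)$ for any $X$. So each of (i)--(v)
is the statement with the same number in Theorem \ref{thhr}, applied to the dual
system.\epf

For the likelihood ratio order we need information on the density of a
heterogeneous order statistic. Let $X_{j:n}$ be the $j$th smallest of
$X_1,\dots,X_n$, which is the lifetime of the $(n-j+1)$-out-of-$n$ system.

\begin{lem}\label{ledens}
Let $\lambda_1\le\dots\le\lambda_n$. If $X_i$ is DRHR for $i<j$ and IFR for $i>j$,
then $f_{X_{j:n}}/f_j$ is log-concave.
\end{lem}
\pf Here $q_1\ge\dots\ge q_n$. Let $N$ be the number of components that have
failed by time $t$, and $N_i$ the number of these other than $i$. The
probabilities in this proof are unconditional. We have
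\[
f_{X_{j:n}}=v\,\Sigma,\qquad \Sigma=\sum_{i=1}^np_iq_iP(N_i=j-1).
\]
Let $\omega_i=p_iq_iP(N_i=j-1)/\Sigma$. We first bound these weights. Note that
\[
p_iq_iP(N_i=j-1)=q_iP(N=j-1,\ X_i>t)=p_iP(N=j,\ X_i\le t).
\]
If $N=j-1$, one of the components $1,\dots,j$ works, so $\Sigma\ge q_jP(N=j-1)$.
If $N=j$, one of the components $j,\dots,n$ has failed, so $\Sigma\ge p_jP(N=j)$.
Therefore
\begin{equation}\label{weights}
\omega_i\le\frac{q_i}{q_j}\qquad\text{and}\qquad\omega_i\le\frac{p_i}{p_j}.
\end{equation}

Next, $P(N_i=j-1)/\prod_{l\ne i}p_l$ is a homogeneous polynomial of degree $j-1$ in
the odds $y_l=z/\lambda_l$. So it equals $c_iy_1\cdots y_{j-1}$ with a constant
$c_i>0$. Writing $g_i=q_i/q_j$ and $G=\sum_ic_ig_i$, we obtain
\[
\frac{f_{X_{j:n}}}{f_j}=G\prod_{i<j}q_i\prod_{i>j}p_i,\qquad
\omega_i=\frac{c_ig_i}{G}.
\]
Since $(\ln G)''\le G''/G=\sum_i\omega_ig_i''/g_i$ and $g_j=1$, it suffices to show that
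\begin{equation}\label{goal}
\omega_i\frac{g_i''}{g_i}\le-(\ln p_i)''\quad(i>j),\qquad
\omega_i\frac{g_i''}{g_i}\le-(\ln q_i)''\quad(i<j).
\end{equation}
From $g_i'/g_i=v(q_j-q_i)$ and $(q_j-q_i)'=v(q_j-q_i)(1-q_i-q_j)$ we get
\[
\frac{g_i''}{g_i}=(q_j-q_i)\,[\,v'+v^2p_i-v^2q_i\,].
\]
Case I: Let $i>j$. Then $-(\ln p_i)''=q_i(v'+v^2p_i)$, and this is nonnegative
because $X_i$ is IFR. By (\ref{weights}), $0\le\omega_i(q_j-q_i)\le q_i$. Hence
\[
\omega_i\frac{g_i''}{g_i}\le\omega_i(q_j-q_i)(v'+v^2p_i)\le q_i(v'+v^2p_i).
\]
Case II: Let $i<j$. Then $-(\ln q_i)''=p_i(v^2q_i-v')$, and this is nonnegative
because $X_i$ is DRHR. By (\ref{weights}), $0\le\omega_i(p_j-p_i)\le p_i$. Hence
\[
\omega_i\frac{g_i''}{g_i}=\omega_i(p_j-p_i)(v^2q_i-v'-v^2p_i)\le p_i(v^2q_i-v').
\]
This proves (\ref{goal}).\epf

We can now complete the classification.

\begin{thm}\label{thlr}
For a coherent system the following are equivalent, where in (iii) the baseline is
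arbitrary but fixed.
\begin{enumerate}
\item[(i)] The system is a $k$-out-of-$n$ system for some $k$.
\item[(ii)] The system preserves ILR in the PO model.
\item[(iii)] $T_{\bl}\le_{lr}T_{c\bl}$ for all $\bl$ and all $c\ge1$.
\item[(iv)] The system preserves both IFR and DRHR in the PO model.
\end{enumerate}
\end{thm}
\pf Suppose that (i) holds and that the components are ILR. By symmetry we may
order the parameters as in Lemma \ref{ledens}, and we take $j=n-k+1$. The
components are IFR and DRHR, so $f_{X_{j:n}}$ is the product of the log-concave
functions $f_{X_{j:n}}/f_j$ and $f_j$. This gives (ii).

If (ii) holds, then $S_{\bl}$ has a log-concave density. So
$S_{\bl}\le_{lr}S_{\bl}+\ln c$ for $c\ge1$, which is (iii). Statement (iii) implies
the hazard rate and reversed hazard rate orders, and hence (iv), by Theorems
\ref{thhr} and \ref{thrh}. By the same theorems, (iv) implies that the system and
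its dual are matroid systems. Lemma \ref{leboth} then gives (i).\epf

\begin{remark}
The three classifications do not change if only nonnegative lifetimes are
admitted. Indeed, by Lemma \ref{leexp}, preservation of IFR (resp.\ DRHR) for the
exponential baseline alone implies statement (v) of Theorem \ref{thhr} (resp.\
Theorem \ref{thrh}). Preservation of ILR for that baseline implies both.
\end{remark}

\section{Examples and counterexamples}

\subsection{Examples}

The first example applies Theorem \ref{thhr} to a small network.

\begin{example}
Two nodes are joined by a path with links $1,2$, by a path with links $3,4$, and
directly by link $5$. The network works while its four nodes are connected, so
\[
Z=1+\sum_{i=1}^5y_i+(y_1+y_2)(y_3+y_4)+y_5(y_1+y_2+y_3+y_4).
\]
Take $\bar F(t)=e^{-t}$ and $\bl=(1,2,2,4,4)$. With $z=e^t-1$, (\ref{surv}) gives
\[
r_T(t)=1+(1+z)\left[\frac2{2+z}+\frac2{4+z}-\frac{40+54z}{16+40z+27z^2}\right].
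\]
By Theorem \ref{thhr} this increases from $0$ to $3$. The hazard rate is also
increasing for any other parameters $\lambda_i\ge1$. On the other hand, the minimal
cut sets $\{1,2\}$ and $\{1,3,5\}$ have different sizes. So this network preserves
neither DRHR nor ILR in the PO model.
\end{example}

Theorem \ref{thpair} also applies outside the PO model.

\begin{example}
In the proportional reversed hazard rate model, $F_i=F^{\alpha_i}$ with
$\alpha_i>0$. Let $u=-\ln F$, and let $\tilde r$ be the baseline reversed hazard
rate. For all $i,j$,
\[
r_i=\frac{\alpha_i\tilde r}{e^{\alpha_iu}-1}\le\frac{\tilde r}{u}
\le\frac{\alpha_j\tilde r}{1-e^{-\alpha_ju}}=r_j+\tilde r_j .
\]
So every matroid system of IFR components from this model is IFR. One may take,
for instance, $F_i(t)=(1-e^{-t})^{\alpha_i}$ with arbitrary $\alpha_i\ge1$.
\end{example}

\subsection{Counterexamples}

We begin with the smallest system that is not a matroid system.

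\begin{counterexample}
Let $T_{\bl}=\max\{X_1,\min\{X_2,X_3\}\}$, $\bar F(t)=e^{-t}$ and $\bl=(1,10,10)$.
The components are ILR. With $z=e^t-1$,
\[
r_{T_{c\bl}}(t)=\frac{1+z}{z}\,\rho\Big(\frac zc\Big),\qquad
\rho(x)=\frac x{1+x}+\frac{2x}{10+x}-\frac{120x+2x^2}{100+120x+x^2}.
\]
We find $r_{T_{\bl}}(\ln31)\approx1.337$ and $r_{T_{\bl}}(\ln301)\approx1.223$, so
$T_{\bl}$ is not IFR. Also $r_{T_{10\bl}}(\ln301)\approx1.298$. Thus multiplying
all the survival odds by ten raises the system hazard rate at $t=\ln301$.

This failure of the hazard rate order is caused by heterogeneity. If the three
components have the same failure odds $y$, then (\ref{logi}) gives
\[
r_{S_{\bl}}'=\frac{3y}{(1+y)^2}-\frac{3y+4y^2+3y^3}{(1+3y+y^2)^2}
=\frac{y^2(8+19y+8y^2)}{(1+y)^2(1+3y+y^2)^2}>0,
\]
so that $T_{\bl}\le_{hr}T_{c\bl}$ for all $c\ge1$.
\end{counterexample}

The next counterexample is that of \citet{ep}, viewed through Corollary \ref{copair}.

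\begin{counterexample}\label{ceexp}
For exponential components with rates $1$ and $2$ we have
$\Delta_{12}(t)=e^{-2t}+4e^{-t}-1$. This is negative for $t>t_0=\ln(2+\sqrt5)$, so
their parallel system is not IFR. For two equal rates, $\Delta_{ij}\ge0$. Hence
every matroid system of exponential components with rates in $\{1,2\}$ has an
increasing hazard rate on $(0,t_0]$, and $t_0$ cannot be replaced by a larger number.
\end{counterexample}

Finally, improving one component of a matroid system can raise its hazard rate,
even in the PO model.

\begin{counterexample}\label{ceone}
\citet{sw} found a matroid on eight elements, without loops or coloops, in which
two elements $e,f$ are strictly positively correlated in a uniformly random basis;
see also \citet{hsw}. Let $\I$ consist of its independent sets. If all the $y_i$
equal a sufficiently large integer $y_0$, then (\ref{law}) is close to the uniform
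distribution on the bases. So
$\gamma_{ef}>0$, where $\gamma_{eg}=\Cov(\mathbf 1_{e\in I},\mathbf 1_{g\in I})$.

Replace $f$ by $K=y_0(2^m-1)$ blocks of $m$ new components. A block fails when all
its components have failed. The new system treats $f$ as working if no block has
failed and as failed if exactly one has, and it fails if two or more have. It is a
matroid system, being obtained by parallel and series extensions \citep{ox}. Use
the logistic baseline, with parameter $1/y_0$ for the old components and $1$ for
the new ones.

Let $z=e^s$, and sum over the states of the blocks. Then $\pi_e$ is the same as in
the old system with odds $y_g=y_0z$ for $g\ne f$, and
\[
y_f(z)=\frac{Kz^m}{(1+z)^m-z^m}.
\]
Here $y_f(1)=y_0$ and $\eta=y_f'(1)/y_f(1)\ge m/2$. So, in the new system at $s=0$,
\[
\Cov(\mathbf 1_{e\in I},|I|)=\frac{d\pi_e}{ds}
=\sum_{g\ne f}\gamma_{eg}+\eta\,\gamma_{ef},
\]
and this tends to infinity with $m$. By (\ref{logi}),
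$\partial r_{S_{\bl}}(0)/\partial\ln\lambda_e=\Cov(\mathbf 1_{e\in I},|I|)-p_eq_e$,
which is positive for large $m$.
\end{counterexample}

\section{Conclusion}

For independent components following the PO model, we have determined the coherent
systems that preserve the IFR, DRHR and ILR properties under arbitrary
heterogeneity. They are the matroid systems, their duals, and the $k$-out-of-$n$
systems. The same classes decide whether a common improvement of the survival odds
always improves the system in the hazard rate, reversed hazard rate and likelihood
ratio orders. For matroid systems outside the PO model, we have given a sufficient
condition for the preservation of IFR that is checked on pairs of components.

Two questions are not settled here. The first is whether a matroid system is IFR
whenever all the parallel systems formed from subsets of its components are IFR.
The second is whether the behaviour in Counterexample \ref{ceone} can occur in a
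network that is required to stay connected.

\end{document}
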